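# Sharpening Sauer's Bound for Teaching Complexity Stage by Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samei, Semukhin, Yang and Zilles proved that a concept class of recursive teaching dimension $r$ over $m$ instances has at most $\sum_{i=0}^r\binom mi$ concepts. We refine this bound according to the stages in which the concepts are taught. A stage with teaching sets of size at most $k$ contains at most $\binom mk$ concepts, provided that $m\ge 4.5k$ or $m-2k\ge 8\sqrt{m\ln m}$. This bound is attained, and the range of $m$ is asymptotically best possible. In particular, we obtain the exact Sauer-type bound for the classical teaching dimension in this range. This proves a conjecture of Gerbner and answers a question of Cohen, Randriam and Zémor for all $m\ge(2+o(1))k$.

For $m\ge 2r$, we further determine the maximum size of a class taught in $t$ stages with $r$ examples to within a factor of 3. Finally, we show that for large $m$ the original bound cannot be met with fewer than $r+1$ stages.

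*Keywords:* teaching dimension, recursive teaching, Sauer's bound, maximum classes, witness codes

## 1. Introduction

By the lemma of Sauer (1972) and Shelah (1972), a class of VC-dimension $d$ over $m$ instances has at most $\Phi_d(m)=\sum_{i=0}^d\binom mi$ concepts. Samei et al. (2014) showed by linear algebra that the same bound holds with the recursive teaching dimension (RTD) in place of the VC-dimension. Bounds of this type were later obtained for no-clash teaching (Kirkpatrick et al., 2019; Simon, 2022).

As a function of $m$ and the RTD alone, the bound of Samei et al. is optimal. It does not, however, take the shape of the recursion into account. Recursive teaching, as introduced by Zilles et al. (2011), proceeds in *stages*, each of which removes the concepts that are currently easiest to teach. The class of all sets of size at most $r$ takes $r+1$ stages, one for each term of $\Phi_r(m)$. This suggests that a single stage can pay for only one binomial coefficient.

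The case of one stage is a known open problem. It asks for the largest class whose classical teaching dimension (Goldman and Kearns, 1995) is at most $r$. Cohen et al. (2008) call such classes *witness codes*. For $m\ge2r$, they proved the upper bound $2\sqrt r\binom mr$ and asked whether $\binom mr$ is the true value. Makriyannis and Meyer (2011) settled particular parameter values using constructions and semidefinite programming. In the language of hyperseparating set systems, Gerbner (2026) conjectured that the answer is $\binom mr$ for every fixed $r$ and all large $m$, and proved this for $r=2$. To our knowledge, the best general upper bound so far is the smaller of $\Phi_r(m)$ and $2\sqrt r\binom mr$.

We prove that the answer is exactly $\binom mr$ whenever
$$m\ge 4.5\,r\qquad\text{or}\qquad m-2r\ge 8\sqrt{m\ln m}. \tag{1}$$
This covers all $m\ge 2r+17\sqrt{r\ln(5r)}$, while the statement is false for $r\le m\le 2r-2$. Under the second condition in (1), Hamming spheres are the only extremal classes.

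Our main result follows from this. Suppose that the stages of a class $C$ use teaching sets of sizes at most $r_1,\dots,r_t\le r$ and that (1) holds. Then
$$|C|\le \min_{-1\le s\le r}\Big(\Phi_s(m)+\sum_{j:\,r_j>s}\binom m{r_j}\Big).$$
The term $s=r$ is the bound of Samei et al. The term $s=-1$ is optimal whenever the $r_j$ are distinct.

We also study the dependence on the number of stages alone. For all $m\ge2r$, the sum of the $t$ largest terms of $\Phi_r(m)$ gives the maximum size for $t$ stages to within a factor of 3. Moreover, for large $m$, no class of size $\Phi_r(m)$ can be taught with $r$ examples in at most $r$ stages.

## 2. Preliminaries

Let $X$ be a set of $m$ instances. A *concept* is a subset of $X$, identified with its indicator function, and a *concept class* is a nonempty set $C\subseteq 2^X$. The symmetric difference is denoted by $\triangle$. We abbreviate $A\cup\{x\}$ and $A\setminus\{x\}$ to $A+x$ and $A-x$. The *sphere* of radius $r$ around $h\subseteq X$ is the class $\{h\triangle T: T\subseteq X,\ |T|=r\}$.

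A *sample* is a set of labeled examples $(x,\ell)\in X\times\{0,1\}$ with distinct instances. A sample is a *teaching set* for $c$ in $C$ if $c$ is the only member of $C$ consistent with it. We write $\mathrm{TD}(c,C)$ for the least size of such a sample, and $\mathrm{TD}(C)=\max_{c\in C}\mathrm{TD}(c,C)$. Adding examples consistent with $c$ preserves a teaching set. Replacing every concept $c$ by $c\triangle h$, for a fixed $h$, changes only the labels in teaching sets.

**Definition 1.** A *staged teaching plan* for $C$ is an ordered partition $(C_1,\dots,C_t)$ of $C$ into nonempty *stages*. The *order* of stage $j$ is
$$r_j=\max_{c\in C_j}\mathrm{TD}(c,\,C_j\cup\dots\cup C_t).$$
The order of the plan is $\max_j r_j$, and $\mathrm{RTD}(C)$ is the least order of a plan for $C$.

Splitting stages into single concepts does not increase the order, so this is the usual RTD.

**Theorem 1.** (Samei et al., 2014) *If $\mathrm{RTD}(C)\le r$, then $|C|\le\Phi_r(m)$.*

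For $0\le r\le m$, let $M(m,r,t)$ be the largest size of a class over $m$ instances that has a plan of order at most $r$ with at most $t$ stages. Thus $M(m,r,1)$ is the largest size of a class with $\mathrm{TD}(C)\le r$. We put $\binom mi=0$ for $i<0$ and $\Phi_{-1}(m)=0$. Teaching sets of instances in order of decreasing size, each by its own elements, shows that
$$M(m,r,t)\ \ge\ \Psi_{r,t}(m):=\sum_{i=r-t+1}^{r}\binom mi. \tag{2}$$

Let $\beta(n,k)$ be the probability of at least $k$ heads in $n$ fair coin tosses. Besides Ramsey's theorem, we use the following standard facts.

- **(F1)** For $a\ge0$, the probability of at most $n/2-a$ heads in $n$ tosses is at most $e^{-2a^2/n}$ (Hoeffding, 1963).
- **(F2)** A hypergeometric random variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Janson et al., 2000, Theorems 2.1 and 2.10).
- **(F3)** The *Johnson graph* joins two $r$-subsets of $X$ if they share $r-1$ elements. Its Laplacian eigenvalues are $j(m+1-j)$ for $0\le j\le\min\{r,m-r\}$, and the eigenvalue 0 is simple (Brouwer et al., 1989, Section 9.1). Hence at least $m\binom mr\varphi(1-\varphi)$ edges leave any family of $\varphi\binom mr$ vertices.
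- **(F4)** Any family of more than $w!(k-1)^w$ sets of size at most $w$ contains a *sunflower* with $k$ members, that is, $k$ distinct sets whose pairwise intersections all equal the same *kernel* (Erdős and Rado, 1960).

## 3. Sauer's bound for a single stage

Throughout this section, we fix a class $C$ and a teaching set $S_c$ for every $c\in C$. Let $T_c$ be the set of instances of $S_c$. Every sample $\sigma$ is of exactly one of three kinds:

- $\sigma$ is *open* if it contains none of the $S_c$.
- $\sigma$ is *decided* for $c$ if it contains $S_c$ and is consistent with $c$.
- $\sigma$ is *void* if it contains some $S_c$ and is consistent with no member of $C$.

Note that a sample consistent with $c\in C$ is open unless it contains $S_c$.

### 3.1. Random presentations

A *presentation* is a sequence $(x_1,\ell_1),\dots,(x_m,\ell_m)$ in which every instance occurs once. Let $\sigma_k$ be the set of its first $k$ examples. A concept $c$ *wins by time $n$* if $\sigma_k$ is decided for $c$ for some $k\le n$. It *wins* if it wins by time $m$. In a *random presentation*, the order of the instances is uniform, and the labels are fair bits, independent of each other and of the order.

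**Lemma 1.** *(i) Every presentation has at most one winner.*

*(ii) Let $|T_c|=k$ and $n\le m$. In a random presentation, $c$ wins by time $n$ with probability $\beta(n,k)/\binom mk$.*

*Proof.* (i) Suppose that $\sigma_i$ is decided for $c$ and $\sigma_j$ for $c'$, where $i\le j$. Then $c'$ is consistent with $S_c\subseteq\sigma_j$, so $c'=c$.

(ii) The case $k=0$ is trivial. Otherwise, let $p$ be the last position occupied by an instance of $T_c$. Then $c$ wins by time $n$ exactly when $p\le n$ and the first $p$ labels agree with $c$. The probability of this event is
$$\binom mk^{-1}\sum_{p=k}^n\binom{p-1}{k-1}2^{-p}.$$
The sum is the probability that the $k$th head occurs within $n$ tosses. $\square$

**Theorem 2.** *Every concept class $C$ satisfies*
$$\sum_{c\in C}\frac{\beta(m,\mathrm{TD}(c,C))}{\binom{m}{\mathrm{TD}(c,C)}}\le1 .$$
*Moreover, $M(m,r,1)\le\binom mr/\beta(m,r)$, which is at most $2\binom mr$ if $m\ge 2r-1$.*

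*Proof.* Apply Lemma 1 with $n=m$, first to smallest teaching sets and then to teaching sets of size exactly $r$. For $m\ge2r-1$ we have $\beta(m,r)\ge1/2$. $\square$

For example, the six sets of size 1 or 2 over three instances each have teaching dimension 2. Each wins with probability $1/6$, so Theorem 2 holds with equality.

Choosing the order of the instances deliberately removes the factor $1/\beta(m,r)$ in a wide range.

**Proposition 1.** *Let $1\le r\le m$. If $\Phi_{r-1}(m)<2^{m-r}$, then $M(m,r,1)=\binom mr$. In particular, this holds for $m\ge4.5r$.*

*Proof.* Suppose that all $T_c$ have size $r$ and that $|C|>\binom mr$. For $Y\subseteq X$, let $n(Y)$ be the number of concepts with $T_c\subseteq Y$. If $|Y|=k>r$, then the average of $n(Y-x)$ over $x\in Y$ is $n(Y)(k-r)/k$. Deleting one instance at a time therefore gives a chain $Y_r\subset\dots\subset Y_m=X$ with
$$|Y_k|=k\quad\text{and}\quad n(Y_k)\ge\binom kr+1 .$$

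Present the instances in a fixed order having these initial segments, with random labels. If the last instance of $T_c$ is in position $p$, then $c$ wins with probability $2^{-p}=2^{-m}+\sum_{k=p}^{m-1}2^{-k-1}$. By Lemma 1(i), the probability that there is a winner equals
$$2^{-m}n(Y_m)+\sum_{k=r}^{m-1}2^{-k-1}n(Y_k). \tag{3}$$

For the class of all $r$-sets, each taught by its elements, we have $n(Y_k)=\binom kr$. That class has a winner exactly when at least $r$ labels are 1, so (3) then equals $\beta(m,r)$. The coefficients in (3) sum to $2^{-r}$. Hence, for $C$, we obtain $1\ge\beta(m,r)+2^{-r}$, which says that $\Phi_{r-1}(m)\ge2^{m-r}$. Together with (2), this proves the first claim.

Finally, $\Phi_{r-1}(m)\le4^{r-1}\sum_{i=0}^m\binom mi4^{-i}=4^{r-1}(5/4)^m$. For $m\ge4.5r$ this is less than $2^{m-r}$, because $(8/5)^{4.5}>8$. $\square$

For $r=2$, Proposition 1 applies to all $m\ge5$. This is the exact threshold, since $M(4,2,1)=8$ (Gerbner, 2026).

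### 3.2. The exact bound close to $m=2r$

In this subsection all $T_c$ have size $r\ge1$, and we write
$$B=\binom mr,\qquad \delta=m-2r,\qquad K=6m^{5/2}.$$
The *center* of $c$ is $c\triangle T_c$. For $h\subseteq X$, let $F_h$ be the family of sets $T_c$ of the concepts with center $h$, and put $\varphi_h=|F_h|/B$. A concept is determined by its center and $T_c$, so $\sum_h\varphi_h=|C|/B$.

The next lemma shows that an incomplete sphere forces presentations without a winner. For $H\subseteq2^X$, let $E_H$ be the event that a random presentation has no winner and that its labels disagree with some $h\in H$ on at least $r$ instances.

**Lemma 2.** *If $\delta\ge2$, then $\sum_{h\in H}\varphi_h(1-\varphi_h)\le K\Pr(E_H)$ for every $H\subseteq 2^X$.*

*Proof.* Denote the sum by $\Lambda$. Consider the triples $(c,x,Y)$ in which the center of $c$ belongs to $H$, $x\in T_c\subseteq Y$, and $|Y|=2r$. For such a triple, let $\sigma$ be the sample on $Y-x$ labeled by $c$. This sample is open. For $y\notin Y$, put $\sigma^y=\sigma+(y,1-c(y))$.

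Call the triple *regular* if all the samples $\sigma^y$ are decided. We estimate the number $I$ of irregular triples from both sides.

*Regular triples.* Let $(c,x,Y)$ be regular, and let $\sigma^y$ be decided for $c_y$. We claim that
$$c_y=c\triangle\{x,y\}\quad\text{and}\quad T_{c_y}\subseteq Y-x+y. \tag{4}$$
The inclusion holds by definition. The concept $c_y$ differs from $c$ at $y$ and agrees with it on $Y-x$. Since $S_c$ is a teaching set, the two also differ at $x$.

Suppose that they differ at a further instance $y'\notin Y$. Then $c_y$ is consistent with $\sigma^{y'}$, so $c_y=c_{y'}$. This gives
$$T_{c_y}\subseteq(Y-x+y)\cap(Y-x+y')=Y-x,$$
although $\sigma$ is open. This contradiction proves (4).

*A lower bound on $I$.* An edge of the Johnson graph leaving $F_h$ is given by a concept $c$ with center $h$ and instances $x\in T_c$, $y\notin T_c$ such that $T'=T_c-x+y\notin F_h$. Let $c'=c\triangle\{x,y\}=h\triangle T'$.

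If $c'\notin C$, then (4) shows that $(c,x,Y)$ is irregular whenever $y\notin Y$. If $c'\in C$, then $T_{c'}\ne T'$, and we pick $v\in T_{c'}\setminus T'$. Either $v=x$ or $v\notin T_c+y$. By (4), the triple $(c,x,Y)$ is irregular whenever $Y\setminus T_c$ avoids $y$ and $v$.

In both cases, the edge yields at least $\binom{m-r-2}r$ irregular triples with $y\notin Y$. Each triple arises from at most $\delta$ edges. We have
$$\binom{m-r-2}r\ge\frac{\delta^2}{2m^2}\binom{m-r}r
\quad\text{and}\quad
B\binom{m-r}r=\binom m{2r}\binom{2r}r .$$
Thus (F3) gives
$$I\ \ge\ \frac{mB\Lambda}{\delta}\binom{m-r-2}r\ \ge\ \frac{\delta\Lambda}{2m}\binom m{2r}\binom{2r}r. \tag{5}$$

*An upper bound on $I$.* A *jump* is a pair $(\tau,\tau')$ in which $\tau$ is an open sample and $\tau'$ is a void sample obtained from $\tau$ by adding one example. For each irregular triple, choose $y$ such that $\sigma^y$ is not decided, and assign a jump as follows.

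- If $\sigma^y$ is void, assign $(\sigma,\sigma^y)$. This jump and the example $(x,c(x))$ determine the triple, so the jump is assigned at most $2\delta$ times.
- If $\sigma^y$ is open, assign $(\sigma^y,\sigma^y+(x,c(x)))$. The second sample is void because it contains $S_c$ and contradicts $c$ at $y$. This jump and the instance $y$ determine the triple, so the jump is assigned at most $2r$ times.

A jump with $|\tau'|=k$ occurs as $(\sigma_{k-1},\sigma_k)$ with probability $1/\big(k2^k\binom mk\big)$. For the two kinds of jumps, these probabilities are
$$\frac1{2r\,4^r\binom m{2r}}\qquad\text{and}\qquad\frac1{2\delta\,4^r\binom m{2r}},$$
respectively.

A presentation contains at most one jump, and if it contains one, it has no winner. Furthermore, $\sigma^y$ disagrees with the center of $c$ on the $r$ instances of $T_c-x+y$. So every presentation containing an assigned jump belongs to $E_H$, and
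$$\Pr(E_H)\ge\frac{I}{4r\delta\,4^r\binom m{2r}} .$$
Using (5), $\binom{2r}r\ge4^r/(2\sqrt r)$ and $r\le m/2$, we conclude that
$$\Pr(E_H)\ge\frac{\Lambda}{16mr^{3/2}}\ge\frac\Lambda K.\qquad\square$$

**Theorem 3.** *Let $r\ge1$ and $m-2r\ge8\sqrt{m\ln m}$. If $\mathrm{TD}(C)\le r$, then $|C|\le\binom mr$, with equality if and only if $C$ is a sphere of radius $r$.*

*Proof.* A sphere of radius $r$ has size $B$ and teaching dimension at most $r$. We assume that $|C|\ge B$ and show that $C$ is such a sphere.

Put $\eta=e^{-\delta^2/(16m)}$ and $u=\lceil\delta/2\rceil$. The hypothesis implies $m\ge64\ln m>44$, $\delta\ge2$ and $\eta\le m^{-4}$. Therefore
$$6K\eta<1. \tag{6}$$
Since $(m-u)/2-(r-1)\ge\delta/4$, (F1) gives
$$\beta(m,r)\ge\beta(m-u,r)\ge1-\eta. \tag{7}$$

*Step 1: one center dominates.* By Lemma 1 and (7), the probability that there is no winner is at most $\eta$. As $\sum_h\varphi_h\ge1$, Lemma 2 with $H=2^X$ yields
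$$1-\max_h\varphi_h\le\sum_h\varphi_h(1-\varphi_h)\le K\eta<\tfrac12 .$$
After flipping labels, we may assume that $\varphi_\emptyset>1/2$.

Call $c\in C$ *standard* if $c=T_c$, and let $C'$ be the set of nonstandard concepts. Let $G$ be the family of $r$-sets that are not standard concepts, and put $\gamma=|G|/B=1-\varphi_\emptyset<1/2$. Our assumption $|C|\ge B$ means that $|C'|\ge|G|$. We will use the following observation.

$(*)$ *Let $c\in C'$. If an $r$-set $R$ is contained in $c$ or is consistent with $S_c$, then $R\in G$.*

Indeed, suppose that $R$ is a standard concept. In the first case $c$ is consistent with $S_R$, and in the second $R$ is consistent with $S_c$. Either way $c=R$, which contradicts $c\in C'$.

*Step 2: few concepts are small.* For $c\in C'$, put $i_c=r-|c|$, $N_c=X\setminus(c\cup T_c)$ and $n_c=|N_c|$. With $a_c=|c\cap T_c|$, we have
$$n_c=\delta+a_c+i_c. \tag{8}$$
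Call $c$ *small* if $i_c>n_c\delta/(4m)$. A small concept has $i_c\ge1$.

For $R\in G$, consider the presentation that first lists $X\setminus R$ with label 0 and then lists $R$ in random order with label 1. Let $c$ be small. There are $\binom{n_c}{i_c}$ sets $R$ obtained by adding $i_c$ elements of $N_c$ to $c$, and all of them belong to $G$ by $(*)$. For each such $R$, the concept $c$ wins if all elements of $c\cap T_c$ precede all elements of $R\setminus c$. This has probability $1/\binom{a_c+i_c}{i_c}$.

Summing over $R\in G$ and using Lemma 1(i) and (8), we get
$$|G|\ \ge\sum_{c\text{ small}}\frac{\binom{n_c}{i_c}}{\binom{n_c-\delta}{i_c}}\ \ge\sum_{c\text{ small}}\Big(1-\frac\delta{n_c}\Big)^{-i_c}\ \ge\sum_{c\text{ small}}e^{\delta^2/(4m)} .$$
So at most $\eta|G|$ concepts are small, and at least $(1-\eta)|G|$ members of $C'$ are not small.

*Step 3: the other concepts usually win with few negative examples.* We return to the random presentation. Let $c\in C'$ be a concept that is not small. Let $A_c$ be the event that some $\sigma_k$ is decided for $c$ and has at most $m-r$ examples labeled 0. We claim that
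$$\Pr(A_c)\ge(1-2\eta)/B. \tag{9}$$

By Lemma 1 and (7), $c$ wins by time $m-u$ with probability at least $(1-\eta)/B$. Condition on this event. If $i_c\le0$, then $A_c$ holds because $c$ has at most $m-r$ zeros.

Now let $i_c\ge1$. The set $U$ of the last $u$ instances is a uniform $u$-subset of $X\setminus T_c$. This is because, given the order, the probability of the conditioning event depends only on the positions of $T_c$. Hence $|U\cap N_c|$ is hypergeometric with mean
$$\mu=\frac{un_c}{m-r}\ge\frac{n_c\delta}{2m}\ge\max\Big\{2i_c,\ \frac{\delta^2}{2m}\Big\}.$$
By (F2), $|U\cap N_c|\ge i_c$ with probability at least $1-\eta$. In that case, at most $m-r$ of the $m-r+i_c$ zeros of $c$ occur in the first $m-u$ positions, so $A_c$ holds. This proves (9).

*Step 4: $G$ is empty.* Read the presentation until $r$ labels 1 or $m-r$ labels 0 have appeared, say at time $k^*$. In the first case, let $R^*$ be the set of those $r$ instances. In the second case, let $R^*$ be the complement of those $m-r$ instances. The positions occupied by $R^*$ depend only on the label sequence, so $R^*$ is a uniform $r$-set. It is consistent with $\sigma_{k^*}$.

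Suppose that $A_c$ holds, as witnessed by $\sigma_k$. There are three cases.

- If $k\le k^*$, then $R^*$ is consistent with $\sigma_k$, and hence with $S_c$.
- If $k>k^*$ and the reading stopped at a label 1, then $R^*\subseteq c$.
- If $k>k^*$ and the reading stopped at a label 0, then positions $k^*+1,\dots,k$ all have label 1. Again $R^*$ is consistent with $\sigma_k$.

In each case $R^*\in G$ by $(*)$.

Suppose next that $E_{\{\emptyset\}}$ holds. Then at least $r$ labels are 1, so $R^*$ consists of the first $r$ instances labeled 1. If $R^*$ were a standard concept, it would win. Thus $R^*\in G$ here as well.

The events $A_c$ and $E_{\{\emptyset\}}$ are pairwise disjoint. Step 2, (9) and Lemma 2 therefore give
$$\gamma=\Pr(R^*\in G)\ \ge\ (1-\eta)(1-2\eta)\gamma+\frac{\gamma(1-\gamma)}K\ \ge\ \gamma\Big(1-3\eta+\frac1{2K}\Big).$$
By (6), this forces $\gamma=0$.

Since $m\ge2r$, every $S_c$ is consistent with some $r$-set. So $(*)$ shows that $C'=\emptyset$, and $C$ is the class of all $r$-sets. $\square$

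**Corollary 1.** *If (1) holds, then $M(m,r,1)=\binom mr$.*

*Proof.* The case $r=0$ is trivial. Otherwise apply Proposition 1 or Theorem 3. $\square$

The coefficient 2 in (1) cannot be lowered. For $r\le m\le2r-2$, the sets of size $\lfloor m/2\rfloor$ form a class of teaching dimension less than $r$ with more than $\binom mr$ members.

A system of $m$ subsets of an $n$-element set is *$r$-hyperseparating* if the $n$ elements, viewed as concepts over the $m$ subsets, are distinct and form a class of teaching dimension at most $r$. Gerbner (2026, Conjecture 1.3) conjectured that, for large $n$, the smallest such system has size $\min\{m:\binom mr\ge n\}$. He showed that this size suffices. If $n\ge2^{4.5r}$, then every such system has $m\ge\log_2 n\ge4.5r$, so Corollary 1 gives $\binom mr\ge n$ and proves the conjecture.

**Remark.** Counting disjoint events in a random order is the method of Lubell (1966). Random orders are combined with random bits in the satisfiability coding lemma of Paturi et al. (1999). The averaging over subsets in Proposition 1 was used for this problem by Cohen et al. (2008), and Step 2 is a set-pair count in the manner of Bollobás (1965). Passing from approximate to exact structure follows the stability method of Simonovits (1968).

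## 4. Sauer's bound with respect to the stages of a teaching plan

We can now prove the main result.

**Theorem 4.** *Let $(C_1,\dots,C_t)$ be a staged teaching plan for $C$ with orders $r_1,\dots,r_t\le r$, and suppose that (1) holds. Then $|C_j|\le\binom m{r_j}$ for every $j$, and for every integer $s$ with $-1\le s\le r$,*
$$|C|\le\Phi_s(m)+\sum_{j:\,r_j>s}\binom m{r_j}. \tag{10}$$
*For every such $s$ and every nonempty $L\subseteq\{s+1,\dots,r\}$, equality holds for some class and plan whose orders above $s$ are the elements of $L$, each occurring once.*

*Proof.* A teaching set in $C_j\cup\dots\cup C_t$ for a member of $C_j$ is also a teaching set in $C_j$. Thus $\mathrm{TD}(C_j)\le r_j$. Condition (1) is preserved when $r$ decreases, so Corollary 1 gives $|C_j|\le\binom m{r_j}$.

The stages with $r_j\le s$, kept in their order, form a plan of order at most $s$ for their union. By Theorem 1, they contain at most $\Phi_s(m)$ concepts in total. This proves (10).

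For equality, take all sets whose size belongs to $L\cup\{0,\dots,s\}$, with one stage for each size, in decreasing order. A $k$-set $c$ is taught by its elements. Any teaching set for it must distinguish it from every $c-x+y$ with $x\in c$ and $y\notin c$, and therefore uses all of $c$ or all of $X\setminus c$. As $m\ge2k$, the stage of $k$-sets has order exactly $k$. $\square$

The next corollary involves only the number of stages and covers all $m\ge 2r$.

**Corollary 2.** *For all $m\ge2r$ and $t\ge1$,*
$$\Psi_{r,t}(m)\le M(m,r,t)\le\min\Big\{\Phi_r(m),\ 2t\binom mr\Big\}\le3\,\Psi_{r,t}(m).$$
*If (1) holds, the constants 2 and 3 can be replaced by 1 and 2, respectively.*

*Proof.* Let $\kappa=1$ if (1) holds and $\kappa=2$ otherwise. By Corollary 1 and Theorem 2, each stage has at most $\kappa\binom mr$ members. Together with (2) and Theorem 1, this gives the first two inequalities. The third is trivial for $t>r$.

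For $t\le r$, put $b_i=\binom m{r-i}$ and $q=b_t/b_0$. For $0\le i\le r$, the ratios $b_{i+1}/b_i=(r-i)/(m-r+i+1)$ are less than 1 and decrease with $i$. Hence $b_{i+t}\le qb_i$ for all $i\ge0$. Summing over $i$ gives $(1-q)\Phi_r(m)\le\Psi_{r,t}(m)$. We also have $qtb_0=tb_t\le\Psi_{r,t}(m)$. Therefore
$$\min\{\Phi_r(m),\kappa tb_0\}\le(1-q)\Phi_r(m)+q\kappa tb_0\le(1+\kappa)\Psi_{r,t}(m).\qquad\square$$

Theorem 1 alone is not accurate to within any constant factor. For $m=2r$ and fixed $t$, Corollary 2 shows that $\Phi_r(m)$ exceeds $M(m,r,t)$ by a factor of order $\sqrt r$.

## 5. Teaching plans of RTD-maximum classes

A class of RTD $r$ is *RTD-maximum* if it has $\Phi_r(m)$ members. When orders repeat, Theorem 4 does not exclude such a class with very few stages, for instance two stages of order $r$. We now show that, for large $m$, the bound in Theorem 1 is strict for every plan with at most $r$ stages.

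**Theorem 5.** *For every $r\ge1$ there is an $m_0(r)$ with the following property. If $m\ge m_0(r)$ and $|C|=\Phi_r(m)$, then every plan of order at most $r$ for $C$ has at least $r+1$ stages. Consequently, $M(m,r,r)=\Phi_r(m)-1$ for $m\ge m_0(r)$.*

Fix a class $C$ of size $\Phi_r(m)$ and a plan $(C_1,\dots,C_t)$ of order at most $r$. For each $c\in C_j$, fix a teaching set $S_c$ in $C_j\cup\dots\cup C_t$ whose instance set $T_c$ has size exactly $r$. If $A\subseteq X$ is contained in some concept, let $\lambda(A)$ be the largest $j$ such that a member of $C_j$ contains $A$.

The polynomial basis in the following lemma, as well as part (i), is due to Samei et al. (2014).

**Lemma 3.** *(i) Every $r$-subset of $X$ equals $T_c$ for some $c\in C$.*

*(ii) Let $|A|\le r$, and suppose that $\lambda(A)$ is defined. The members of $C_{\lambda(A)}$ that contain $A$ include no sunflower with $r+2$ members.*

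*Proof.* Let $p_c$ be the multilinear polynomial over $\mathbf F_2$ that indicates consistency with $S_c$. Consider a nonempty sum of distinct polynomials $p_c$, and take a term $p_d$ from the latest stage that occurs in it. All other terms vanish at $d$, so the sum equals 1 at $d$. Hence the $p_c$ are linearly independent. There are $\Phi_r(m)$ of them, so they form a basis of the multilinear polynomials of degree at most $r$.

The only monomial of degree $r$ in $p_c$ is $\prod_{x\in T_c}x$. This proves (i).

For (ii), put $j=\lambda(A)$. The monomial $f=\prod_{x\in A}x$ vanishes on all stages after $j$. By the first paragraph, its expansion in the basis uses only polynomials $p_c$ with $c\in C_1\cup\dots\cup C_j$.

Suppose that there is a sunflower as in (ii), with kernel $g$. Then $A\subseteq g$, so $f(g)=1$. Thus $g$ is consistent with $S_c$ for some $c\in C_1\cup\dots\cup C_j$. Outside $g$, the members of the sunflower are pairwise disjoint, so at least two of them agree with $g$ on $T_c$. Both lie in $C_j$ and are consistent with $S_c$, which is impossible. $\square$

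*Proof of Theorem 5.* Suppose that $t\le r$. After flipping labels, we may assume that $\emptyset\in C_t$.

Put $s(w)=w!(r+1)^w$. By Ramsey's theorem, there is a nondecreasing function $Q$, depending only on $r$ and satisfying $Q(w)\ge w$, with the following property. Whenever the $r$-subsets of a set of size at least $Q(w)$ are colored with $r2^r$ colors, some subset of size $ws(w)+r+1$ has all its $r$-subsets of one color. Let $m_0(r)$ be the result of applying $Q$ to 0 a total of $r+1$ times.

For $1\le j\le t$, let $w_j$ be the largest size of a concept in $C_j\cup\dots\cup C_t$. Put $w_0=m$ and $w_{t+1}=0$. Since $m\ge m_0(r)$, there is a $j\in\{0,\dots,t\}$ with $w_j\ge Q(w_{j+1})$. Write $w=w_{j+1}$. If $j=0$, let $Y=X$. Otherwise, let $Y$ be a concept of size $w_j$ in $C_j\cup\dots\cup C_t$.

Order $X$ linearly. For every $r$-set $T\subseteq Y$, use Lemma 3(i) to choose a concept $c_T$ with $T_{c_T}=T$. These concepts are distinct. Color $T$ by the stage of $c_T$ and the sequence of labels in $S_{c_T}$. We obtain a set $Z\subseteq Y$ of size $ws(w)+r+1$ whose $r$-subsets have a common stage $j'$ and a common label sequence $(\ell_1,\dots,\ell_r)$.

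We claim that all these labels are 1. Suppose first that $\ell_i\ne\ell_{i+1}$ for some $i$. Pick $y_1<\dots<y_{r+1}$ in $Z$, and let $T$ consist of all of them except $y_{i+1}$. The value $c_T(y_{i+1})$ equals $\ell_i$ or $\ell_{i+1}$. Let $T'$ be obtained from $T$ by replacing $y_i$ or $y_{i+2}$, respectively, with $y_{i+1}$. Then $c_T$ is consistent with $S_{c_{T'}}$, which is impossible for distinct concepts of the same stage.

So all the labels are equal. If they were 0, then $\emptyset\in C_t$ would be consistent with $S_{c_T}$ for every $r$-set $T\subseteq Z$, and all these $c_T$ would equal $\emptyset$. This proves the claim.

Next, $j'>j$. This is clear for $j=0$. For $j\ge1$, the concept $Y$ is consistent with $S_{c_T}$ for every $r$-set $T\subseteq Z$, so $j'\le j$ would force all these $c_T$ to equal $Y$.

It follows that $\lambda(A)$ is defined and exceeds $j$ for every $A\subseteq Z$ with $|A|\le r$. The concepts in stage $\lambda(A)$ thus have size at most $w$. By Lemma 3(ii) and (F4), at most $s(w)$ of them contain $A$. Their union contains $A$ and has at most $ws(w)$ elements, so some $x\in Z$ lies outside it. If $|A|<r$, then $\lambda(A+x)<\lambda(A)$.

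Starting from $A=\emptyset$ and repeating this step $r$ times, we find $r+1$ distinct stages, which contradicts $t\le r$. The last assertion of the theorem now follows from Theorem 1 and (2). $\square$

## 6. Conclusions

Under condition (1), each stage of a teaching plan contributes at most one term of Sauer's sum. Table 1 summarizes the resulting bounds on $M(m,r,t)$.

| Stages | Range | Earlier upper bound | This paper |
|---|---|---|---|
| $t=1$ | condition (1) | $\min\{\Phi_r(m),2\sqrt r\binom mr\}$ | exactly $\binom mr$ |
| $t=1$ | $m\ge2r$ | $\min\{\Phi_r(m),2\sqrt r\binom mr\}$ | at most $2\binom mr$ |
| any $t$ | $m\ge2r$ | $\Phi_r(m)$ | between $\Psi_{r,t}(m)$ and $3\Psi_{r,t}(m)$ |
| $t=r$ | $m\ge m_0(r)$ | $\Phi_r(m)$ | exactly $\Phi_r(m)-1$ |

Table 1: The largest size of a class taught in at most $t$ stages with at most $r\ge1$ examples per concept.

Two questions remain open. First, we conjecture that $M(m,r,t)=\Psi_{r,t}(m)$ for all $t$ once $m$ is large in terms of $r$. We have proved this for $t=1$ and $t=r$, and Theorem 1 gives it for $t>r$. For $1<t<r$, we have not determined the exact value.

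Second, the exact threshold for $M(m,r,1)=\binom mr$ is unknown. Our results place it between $2r-1$ and $2r+O(\sqrt{r\log r})$, and it would be interesting to know whether $m\ge2r+1$ always suffices.
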